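# Causal Fairness at High Resolution and its Consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual equalized odds and principal fairness ask that people with the same potential outcomes be selected at the same rate in every group. Policies obeying either rule are known to be Pareto dominated for almost every distribution, but that fact does not say how much is lost. We ask how the loss depends on how finely outcomes are measured, and find an exact power law. For almost every density of a given finite smoothness, the best fair policy on $N$ outcome strata improves on a lottery by $N^{-1/2+o(1)}$, provided the density has more derivatives per dimension in the outcomes than in the covariates. When it has fewer, the rate jumps to $N^{-r/p+o(1)}$, for $r$ derivatives in $p$ covariates. We also find the exact exponents when the constraint is relaxed by a tolerance $\varepsilon$. Counterfactual predictive parity behaves differently: it becomes infeasible at a finite resolution, unless the budget allows one group to bear every rejection.

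## 1 Introduction

Suppose a college promises that applicants who would do equally well there will have equal chances of admission, whatever their race. Before acting on this promise, it must decide what "equally well" means. It might distinguish only graduates from non-graduates. It might also distinguish classes of honors, or grade point averages to one decimal place, or to two. Each refinement looks like a more faithful reading of the same principle.

That principle is counterfactual equalized odds (Coston et al., 2020; Mishler et al., 2021), a causal form of equalized odds (Hardt et al., 2016) and a relative of principal fairness (Imai and Jiang, 2023). Nilforoshan et al. (2022) proved that, for almost every distribution, policies satisfying these criteria are strongly Pareto dominated (see also Corbett-Davies et al., 2023). Their theorem holds for any outcome space, but it gives no magnitude. They also showed that a different criterion, path-specific fairness, can force admission by lottery. This leaves a wide gap. Does a typical college pay a negligible price for its promise, or does it too end up close to a lottery?

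Earlier work does not settle the matter. For binary labels, Pinzón et al. (2021) construct distributions on which equal opportunity forces trivial accuracy, and Zhong and Tandon (2024) bound accuracy under approximate equalized odds. For continuous targets, Tang and Zhang (2022) study when equalized odds is attainable, and Jørgensen et al. (2023) give a Gaussian example in which the fair threshold rules are trivial. In econometrics, Andrews (2017) and Chen et al. (2014) show that conditional expectation operators are generically injective within certain families. None of these results gives a typical rate.

In Section 2 we define the *gain* of a policy, its advantage over a lottery. In Section 3 we construct fair policies with a guaranteed gain, and in Section 4 we show that no fair policy achieves a better exponent. With $s$ derivatives in $m$ potential outcomes and $r$ derivatives in $p$ covariates, the best gain is almost always as follows, up to $o(1)$ in the exponent.

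| | Exact fairness on $N$ strata | Tolerance $\varepsilon$, ungraded outcomes |
|---|---|---|
| $s/m>r/p$ | $N^{-1/2}$ | $\varepsilon^{m/(2s+m)}$ |
| $s/m<r/p$ | $N^{-r/p}$ | $\varepsilon^{2r/(2r+p)}$ |

Thus the grading scale, which looks like a detail of measurement, governs the price of fairness. On the boundary $s/m=r/p$ we prove only that the gain lies between the two rows.

## 2 Causal Fairness with Graded Outcomes

### 2.1 Problem Setup

We use the decision model of Nilforoshan et al. (2022). An individual has covariates $X=(A,Z)$. The group $A$ lies in a finite set $\mathcal A$ with at least two elements, and $Z\in[0,1]^p$ with $p\ge1$. A policy $d$ makes a positive decision, $D=1$, with probability $d_A(Z)$, using independent randomness. It is *feasible* if $\mathbb E[D]\le b$, where $0<b<1$ is a budget.

Let $S\in[0,1]^m$ collect the potential outcomes on which the fairness criterion conditions. For counterfactual equalized odds, $S=Y(1)$ and $m=1$. For principal fairness, $S=(Y(0),Y(1))$ and $m=2$. We write $f_a(z,y)$ for the joint density of $(A,Z,S)$.

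A stakeholder assigns a value $v(A,S)$ to a positive decision, where each $v(a,\cdot)$ is Lipschitz. The corresponding utility is $u(x)=\mathbb E[v(A,S)\mid X=x]$. In the admissions example of Nilforoshan et al.,

$$v=Y(1)+\lambda\cdot\mathbb 1_{A=a_1},\tag{1}$$

where $\lambda\ge0$ measures the preference for diversity.

**Definition 1.** The *gain* of a policy is $\operatorname{Cov}(D,v)=\mathbb E[Dv]-\mathbb E[D]\,\mathbb E[v]$.

The gain is the policy's utility minus that of a lottery admitting the same fraction of applicants. The best unconstrained gain is a positive constant unless $u(X)$ is constant. Our rates therefore also describe the share of the attainable gain that survives the constraint.

### 2.2 Coarsening and Relaxing the Constraints

Divide each outcome into $k$ grades of equal width. This cuts $[0,1]^m$ into $N=k^m$ strata. Let $S_k$ be the stratum containing $S$, and let $S_\infty=S$. Write $h_a(y)$ for the admission rate of group $a$ in the stratum containing $y$.

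**Definition 2.** The *disparity at resolution $k$* is
$$\Delta_k(d)=\max_{a,a'}\mathbb E\,|h_a(S)-h_{a'}(S)|.$$
We let $V_{\rm bin}(k)$ be the largest gain of a feasible policy with $\Delta_k(d)=0$. We let $V_{\rm tol}(\varepsilon)$ be the largest gain of a feasible policy with $\Delta_\infty(d)\le\varepsilon$.

The condition $\Delta_k(d)=0$ is exactly $D\perp\!\!\!\perp A\mid S_k$. In the admissions example, $V_{\rm bin}$ describes a college that keeps its promise exactly for rounded grades. The quantity $V_{\rm tol}$ describes one that keeps it approximately for unrounded grades.

### 2.3 Typical Distributions

Fix integers $r\ge0$ and $s\ge1$. Let $\mathbf B$ be the space of continuous $f=(f_a)_{a\in\mathcal A}$ with continuous derivatives up to order $r$ in $z$ and up to order $s$ in $y$. Derivatives mixing $z$ and $y$ are not required. The largest supremum norm of these functions makes $\mathbf B$ a separable Banach space. Let $\mathbf Q\subset\mathbf B$ be the convex set of strictly positive probability densities.

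*Almost every* density means every density outside a set that is shy in $\mathbf Q$ (Hunt et al., 1992; Anderson and Zame, 2001). This is the notion used by Nilforoshan et al., applied here to a smoothness class. Appendix A recalls the definition. Almost-everywhere exponents in function spaces have a precedent in Fraysse and Jaffard (2006).

## 3 Constructing Fair Policies at High Resolution

We first show how much a fair policy can achieve. Call $v$ *outcome-sensitive* if $\mathbb E[v\mid S]$ is not constant. The values in Eq. (1) are outcome-sensitive for $\lambda=0$, and for all but at most one other $\lambda$.

**Theorem 1.** *For almost every $f\in\mathbf Q$, the following bounds hold for every budget and every outcome-sensitive $v$, as $k\to\infty$ and $\varepsilon\to0$.*

- *If $s/m>r/p$, then $V_{\rm bin}(k)\ge N^{-1/2-o(1)}$ and $V_{\rm tol}(\varepsilon)\ge\varepsilon^{m/(2s+m)+o(1)}$.*
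- *If $s/m\le r/p$, then $V_{\rm bin}(k)\ge N^{-r/p-o(1)}$ and $V_{\rm tol}(\varepsilon)\ge\varepsilon^{2r/(2r+p)+o(1)}$.*

*These gains are achieved by policies that exhaust the budget.*

The proof is in Appendices B and C. We fix one admission curve, $b+\theta\varphi(y)$, and try to realize it in every group using only the covariates. A typical density has many small regions of covariate space whose outcome distributions fluctuate in unrelated ways. Adjusting admissions on these regions approximates the desired curve, and the error can be corrected on still smaller regions. The size of the adjustments dictates how small $\theta$ must be to keep admission probabilities in $[0,1]$.

## 4 The Structure of Fair Policies at High Resolution

### 4.1 The Rate of Collapse to a Lottery

The exponents in Theorem 1 cannot be improved off the boundary.

**Theorem 2.** *For almost every $f\in\mathbf Q$, the following hold for every budget and every outcome-sensitive $v$.*

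1. *If $s/m>r/p$, then*
$$V_{\rm bin}(k)=N^{-1/2+o(1)},\qquad V_{\rm tol}(\varepsilon)=\varepsilon^{m/(2s+m)+o(1)}.$$
2. *If $s/m<r/p$, then*
$$V_{\rm bin}(k)=N^{-r/p+o(1)},\qquad V_{\rm tol}(\varepsilon)=\varepsilon^{2r/(2r+p)+o(1)}.$$

*The rates in part 1 are upper bounds for all $r$, $s$ and $p$. All the upper bounds hold for every Lipschitz $v$.*

The proof is in Appendix D, and its two parts use different ideas. For the first, observe that the outcome density of a typical group has fluctuations, at the scale of the strata, that other groups do not share. A common admission curve that is not flat forces the policy to reproduce these fluctuations in a prescribed proportion. They behave like $N$ independent signs, and a bounded policy can correlate with such signs only to order $N^{-1/2}$.

For the second part, we run the construction of Section 3 with covariates and outcomes exchanged. It then produces a combination of fairness constraints that nearly equals the stakeholder's objective. A policy satisfying the constraints can therefore barely move the objective.

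The exceptional set cannot be removed. If $A$ is independent of $(Z,S)$, every group-blind policy is fair at every resolution. If $A$, $Z$ and $S$ are mutually independent, no exactly fair policy has any gain.

### 4.2 The Admissions Example

Suppose first that we assume no differentiability in the covariates, so $r=0$. Then part 1 always applies. With $k$ grades, counterfactual equalized odds retains a share $k^{-1/2+o(1)}$ of the attainable gain, and principal fairness retains $k^{-1+o(1)}$. These exponents do not depend on the number of groups, the number of covariates, or the smoothness $s$.

Next take $r=s=2$. Counterfactual equalized odds with two or more covariates gives rates $k^{-1/2}$ and $\varepsilon^{1/5}$. Principal fairness gives $k^{-1}$ and $\varepsilon^{1/3}$ with three or more covariates, but $k^{-4}$ and $\varepsilon^{4/5}$ with a single test score.

The change between regimes is abrupt. As $r/p$ passes $s/m$, the exponent of $1/N$ jumps from $1/2$ to more than $s/m$.

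### 4.3 Counterfactual Predictive Parity

Take $S=Y(1)$. Counterfactual predictive parity at resolution $k$ requires $S_k\perp\!\!\!\perp A\mid D=0$. Nilforoshan et al. regard it as the mildest of their criteria, and it is the one their dominance theorem leaves out. At high resolution it becomes the most restrictive of the three considered here.

**Proposition 1.** *Fix $b$. For almost every $f\in\mathbf Q$ and all sufficiently large $k$, a feasible policy satisfying counterfactual predictive parity at resolution $k$ exists if and only if $b\ge\Pr(A\ne a)$ for some group $a$.*

In other words, the college must have room for every applicant outside one group. The proof is in Appendix E.

## 5 Discussion

Under outcome-based causal fairness, Pareto dominance is the first sign of a complete loss of gain, which unfolds at a definite rate as outcomes are measured more finely. The loss falls on every stakeholder who cares about groups and outcomes. A small tolerance recovers a disproportionate amount. Mixing an unconstrained policy with a lottery yields a gain of order $\varepsilon$, whereas both tolerance exponents in Theorem 2 are below one.

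The analysis has limits. We have not determined the rate when $s/m=r/p$, except where our two bounds coincide. That boundary includes counterfactual equalized odds with one score and $r=s$. Our statements are asymptotic, with constants that depend on the distribution, and a particular parametric model may lie in the exceptional set. Finally, we have not treated stakeholders who value the covariates $Z$ for their own sake.

## Appendix A. Prevalence and Notation

### A.1 Shyness

A Borel set $E\subset\mathbf Q$ is *shy* if the following holds for every $c\in\mathbf Q$, every $\theta\in(0,1]$ and every neighborhood $U$ of $c$. Some Borel probability measure with compact support in $U\cap(c+\theta(\mathbf Q-c))$ vanishes on all translates of $E$. Subsets and countable unions of shy sets are shy (Anderson and Zame, 2001).

**Lemma A.1.** *Let $E\subset\mathbf Q$ be Borel. Let $\xi$ be a random element of $\mathbf B$ with total integral zero. If $\Pr(f^\circ+\xi\in E)=0$ for every $f^\circ\in\mathbf B$, then $E$ is shy.*

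*Proof.* Since $\mathbf B$ is separable and complete, the law of $\xi$ charges compact sets of arbitrarily small diameter. Restrict it to such a set, normalize, and translate so that the support contains $c$. The result vanishes on all translates of $E$. Since $\mathbf Q$ is open in the hyperplane of total integral one, the support lies in the required set once the diameter is small. ∎

### A.2 Notation

For a function $g$ of $y$, let $\bar g$ be its average over each stratum, with $\bar g=g$ when $k=\infty$. A *step function* is one with $g=\bar g$. Put
$$T_ae(y)=\int e(z)f_a(z,y)\,dz,\qquad q_a=T_a1,\qquad H_a=\frac{T_ad_a}{q_a},\qquad \pi_a=\int d_a(z)\,dz.$$
Then $h_a=\overline{T_ad_a}/\bar q_a$, which is a $q_a$-weighted average of $H_a$ on each stratum.

For $f\in\mathbf Q$, the curves $H_a$ are Lipschitz uniformly in $d$, so $|h_a-H_a|\le C/k$. The disparity $\Delta_k(d)$ is comparable to $\max_{a,a'}\|h_a-h_{a'}\|_1$. With $v_a=v(a,\cdot)-\mathbb E v$, we have, for every constant $c$,

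$$\operatorname{Cov}(D,v)=\sum_a\int v_a\,q_a\,(H_a-c)\,dy.\tag{2}$$

The norm $\|\cdot\|_{\rm Lip}$ includes the supremum norm.

Throughout, we fix a small $\delta\in(0,1/10)$ and prove the rates up to $O(\delta)$ in the exponent. The implied constant depends only on $p,m,r,s$. Letting $\delta\to0$ along a sequence gives the theorems.

When applying Lemma A.1, we write $f=f^\circ+\xi$, with $f^\circ$ fixed. Let $t=2/\delta$. For a function $W$ of the perturbation, put $[W]=(\mathbb E|W|^t)^{1/t}$, and write $W\lesssim x$ for $[W]\le Cx$. Constants may depend on $f^\circ$ and $\delta$, and in almost sure statements also on $\xi$. They never depend on the policy, resolution or scale. By Markov's inequality and the Borel–Cantelli lemma,

$$W_j\lesssim x_j\ \text{ for all } j\quad\Longrightarrow\quad\text{almost surely, } W_j\le Cj^\delta x_j\ \text{ for all } j.\tag{3}$$

### A.3 Measurability

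Balls in $L^\infty$ are weak-\* compact. On the product of $\mathbf B$ with such a ball, $(f,e)\mapsto T_ae$ is continuous into $C([0,1]^m)$. Hence a closed condition on $(f,e,T_ae)$ defines a closed set of densities, whether it is required for all $e$ or for some $e$ in the ball.

It follows that each of Propositions C.1, D.1 and D.2 describes a countable union of closed subsets of $\mathbf Q$, indexed by the constant $C$. Their exceptional sets are therefore Borel, as Lemma A.1 requires.

## Appendix B. Approximation with Random Perturbations

This section develops the tool behind both Theorem 1 and the second part of Theorem 2.

### B.1 The Perturbation

Call one of $z,y$ the *site variable*, with dimension $\mu$ and smoothness $\rho$. Call the other the *wave variable*, with dimension $\nu$ and smoothness $\sigma\ge1$.

Embed the cube of the wave variable in the torus $(\mathbb R/2\mathbb Z)^\nu$. Reflection in each coordinate, followed by a cutoff, gives a linear extension operator that is bounded in both $C^0$ and $C^\sigma$ (Hestenes, 1941). We use it to extend smooth functions. Functions on the torus may take values in $\mathbb R$ or $\mathbb R^2$.

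Let $(\psi_\omega)$ be the real orthonormal trigonometric basis. Let $|\omega|$ be the largest coordinate frequency of $\psi_\omega$, with $|\omega|=1$ for constants. Let $P_K$ be the projection onto $|\omega|\le K$, which has rank $O(K^\nu)$. Put $\|g\|_{H^\alpha}^2=\sum|\omega|^{2\alpha}\hat g_\omega^2$.

A *level* is a power of two $K\ge K_0$, where $K_0$ is a large power of two. At level $K$, set
$$\ell=K^{-(\nu+6\delta)/\mu},\qquad \eta=K^{-\delta}\min(K^{-\sigma},\ell^\rho).$$
Choose $R\asymp\ell^{-\mu}/(\log K)^2$ disjoint cubes of side $\ell$ in the site variable, and call them *sites*. Sites at different levels are kept disjoint by placing level $2^n$ in its own slab, of width comparable to $n^{-2}$. Since $R\asymp K^{\nu+6\delta}/(\log K)^2$, we can take $K_0$ so large that $R\ge2\operatorname{rank}P_K$.

To each site $i$ of level $K$ attach
$$G_i=\sum_{|\omega|\le K}|\omega|^{-\nu/2}\,\Gamma_{i\omega}\psi_\omega,$$
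where all the $\Gamma_{i\omega}$ are independent standard Gaussians. The pointwise variance of $G_i$ is $O(\log K)$.

By Bernstein's inequality, each derivative multiplies $\|G_i\|_\infty$ by at most $\pi K$. In particular, $\|G_i\|_\infty$ is comparable to a maximum over $O(K^\nu)$ grid points. The Gaussian maximal inequality then gives $\max_i\|G_i\|_\infty\lesssim\log K$.

If $\chi_i$ is a fixed smooth bump rescaled to site $i$, it follows that
$$\Big\|\eta\sum_i\chi_iG_i\Big\|_{\mathbf B}\lesssim K^{-\delta}\log K.$$
The sum of these terms over all levels therefore converges in $\mathbf B$ almost surely, and its norm is $\lesssim1$.

### B.2 Two Approximation Lemmata

In each application, site $i$ will carry a nonrandom *test function* $e_i$, supported in the site, with $\|e_i\|_\infty\le C\ell^{-\mu}$. There will be a linear map $T$ on the span of the test functions such that
$$Te_i=M_i+\eta G_i,$$
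with $M_i$ nonrandom. One of two cases will hold at all levels.

- **Case I:** $\eta=K^{-\sigma-\delta}$ and $\|M_i\|_{H^\sigma}\le C$. Here we put $|g|_K^2=\sum\max(1,|\omega|/K)^{2\sigma}\hat g_\omega^2$.
- **Case II:** $\eta=K^{-\delta}\ell^\rho$ and $\|M_i\|_2\le C\ell^\rho$. Here we put $|g|_K=\|g\|_2$.

In both cases $|\cdot|_K$ dominates the $L^2$ norm and equals it on the range of $P_K$. Also,

$$|(I-P_K)M_i|_K\le CK^\delta\eta.\tag{4}$$

The first lemma adapts Maurey's sampling argument (Pisier, 1981; cf. Rahimi and Recht, 2008). We add a projection to remove the low frequencies of the $M_i$, which may be much larger than the perturbation.

**Lemma B.1.** *For $c$ in the range of $P_K$, there is a combination $e$ of the level-$K$ test functions such that*
$$\|e\|_\infty\lesssim K^\delta\eta^{-1}\|c\|_{H^{\nu/2}},\qquad |Te-c|_K\lesssim K^{-\nu/2-\delta}\|c\|_{H^{\nu/2}}.$$
*It is linear in $c$ and depends only on the Gaussians of level $K$.*

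*Proof.* The subspace $\{w\in\mathbb R^R:\sum_iw_iP_KM_i=0\}$ has dimension $R'\ge R/2$. Let $u_1,\dots,u_{R'}$ be an orthonormal basis of it. Put
$$\Gamma'_{l\omega}=\sum_iu_{li}\Gamma_{i\omega},\qquad G'_l=\sum_iu_{li}G_i,\qquad M'_l=\sum_iu_{li}M_i.$$
The $\Gamma'_{l\omega}$ are again independent standard Gaussians. Since $P_KM_l'=0$, Bessel's inequality and Eq. (4) give $\sum_l|M'_l|_K^2\le CRK^{2\delta}\eta^2$.

Let $x=\|c\|_{H^{\nu/2}}$ and $\Xi_l=\sum_\omega|\omega|^{\nu/2}\hat c_\omega\Gamma'_{l\omega}$. Then $\Xi_l\sim N(0,x^2)$ and $\mathbb E[\Xi_lG'_l]=c$. Define
$$w_i=\frac1{R'}\sum_lu_{li}\Xi_l,\qquad e=\eta^{-1}\sum_iw_ie_i.$$
Each $w_i$ is a centered Gaussian with standard deviation at most $x/R'$. The sites are disjoint, so
$$\|e\|_\infty\lesssim\eta^{-1}\ell^{-\mu}R^{-1}\sqrt{\log R}\;x\le CK^\delta\eta^{-1}x.$$

Next,
$$Te-c=\frac1{R'}\sum_lW_l,\qquad W_l=\Xi_l(\eta^{-1}M'_l+G'_l)-c.$$
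The $W_l$ are independent and centered, and $|W_l|_K\lesssim x(\eta^{-1}|M'_l|_K+\sqrt{\log K})$.

For independent centered vectors in a Hilbert space and $t\ge2$, we have $[\,|\sum W_l|\,]^2\le C_t\sum[\,|W_l|\,]^2$. This follows from symmetrization and the Khintchine–Kahane inequality (Ledoux and Talagrand, 1991). Hence
$$|Te-c|_K\lesssim R^{-1/2}K^\delta x\le CK^{-\nu/2-\delta}x.\qquad∎$$

By conditioning, the lemma also applies to a random $c$ independent of level $K$. We will often combine it with $\|c\|_{H^{\nu/2}}\le K^{\nu/2}\|c\|_2$.

**Lemma B.2.** *In Case I, for $g\in H^\sigma$ and any level $K$, there is a combination $e$ of test functions of levels at most $K$, linear in $g$, such that*
$$\|e\|_\infty\lesssim K^{\nu/2+2\delta}\|g\|_{H^\sigma},\qquad\|Te-g\|_2\lesssim K^{-\sigma}\|g\|_{H^\sigma}.$$

*Proof.* Assume $\|g\|_{H^\sigma}=1$, and put $g_{K_0/2}=g$. At each level $L$, apply Lemma B.1 to $c_L=P_Lg_{L/2}$, which depends only on lower levels. Call the result $e^L$, and set
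$$g_L=g_{L/2}-Te^L=(I-P_L)g_{L/2}-(Te^L-c_L).$$
The definition of the norms gives $|(I-P_L)g_{L/2}|_L\le2^{-\sigma}|g_{L/2}|_{L/2}$ and $\|c_L\|_2\le|g_{L/2}|_{L/2}$. Therefore
$$[\,|g_L|_L\,]\le(2^{-\sigma}+CL^{-\delta})\,[\,|g_{L/2}|_{L/2}\,].$$
Since $\sum_LL^{-\delta}$ converges, $|g_L|_L\lesssim L^{-\sigma}$. Consequently,
$$\|e^L\|_\infty\lesssim L^\delta\cdot L^{\sigma+\delta}\cdot L^{\nu/2}\cdot L^{-\sigma}=L^{\nu/2+2\delta}.$$
Take $e=\sum_{L\le K}e^L$. ∎

## Appendix C. Proof of Theorem 1

Put $(\beta,\gamma)=(m/2,\,s)$ if $s/m>r/p$, and $(\beta,\gamma)=(mr/p,\,m/2)$ otherwise. In both cases $1/2\le\gamma\le s$.

**Proposition C.1.** *Fix a group $a$ and a polynomial $\varphi(y)$. For almost every $f$ there is $C$ with the following property. For every integer $k\ge1$ there are functions $e,e'$ of $z$, bounded by $Ck^{\beta+O(\delta)}$, such that*

1. $\overline{T_ae}=\bar\varphi\,\bar q_a$ *at resolution $k$, and* $\|T_ae-\varphi q_a\|_2\le Ck^{-1/4}$;
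2. $\|T_ae'-\varphi q_a\|_2\le Ck^{-\gamma+\delta}$.

*Proof.* We build the perturbation, solve the approximate problem, and then remove the remaining error on the strata.

**The perturbation.** Let $z$ be the site variable and $y$ the wave variable. Let $\chi\ne0$ be smooth, compactly supported in $(0,1)^p$, and orthogonal to polynomials of degree at most $r$. Add $\sum\eta\chi_i(z)G_i(y)$, summed over all sites and levels, to group $a$. This leaves $q_a$ unchanged.

Take $e_i=\chi_i/\int\chi_i^2$, and let $M_i$ be the extension of $\int e_i(z)f_a^\circ(z,\cdot)\,dz$. Since sites are disjoint, $Te_i=T_ae_i$ on the cube. We have $\|M_i\|_{C^s}\le C$, and Taylor's theorem gives $\|M_i\|_\infty\le C\ell^r$. Thus Case I holds for small $\delta$ if $s/m>r/p$, and Case II holds otherwise.

**Approximate solutions.** For nonrandom $g$ with $\|g\|_{H^s}\le C$ and any level $K$, there is $e$, using levels at most $K$, with

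$$\|e\|_\infty\lesssim K^{\beta+O(\delta)},\qquad\|Te-g\|_2\lesssim K^{-\gamma}.\tag{5}$$

In Case I this is Lemma B.2. In Case II, apply Lemma B.1 once to $P_Kg$, using $s\ge m/2$ and $\|g-P_Kg\|_2\le CK^{-s}$. Taking $g=\varphi q_a$ and $K\asymp k$, Eq. (3) proves part 2.

**A smooth target for part 1.** On the torus, let $\tilde g(y)$ be the average of $g$ over $y+[0,1/k]^m$. The function $\Phi=\tilde\varphi\,\tilde q_a$ is bounded in $C^s$, uniformly in $k$. At the lower corner of each stratum it takes the value of $\bar\varphi\,\bar q_a$ on that stratum.

Jackson's theorem (DeVore and Lorentz, 1993), applied in each variable, gives $\Phi_k$ in the range of $P_k$ with $\|\Phi_k-\Phi\|_\infty\le Ck^{-s}$. Then
$$\|\Phi_k\|_{H^s}\le\|P_k\Phi\|_{H^s}+k^s\|\Phi_k-\Phi\|_2\le C.$$
On the range of $P_k$, the Fourier multiplier of $g\mapsto\tilde g$ has modulus at least $(2/\pi)^m$. We may therefore solve $\tilde g=\Phi_k$ with $\|g\|_{H^s}\le C$. This $g$ satisfies $|\bar g-\bar\varphi\bar q_a|\le Ck^{-s}$. The Poincaré inequality on each stratum then gives $\|g-\varphi q_a\|_2\le C/k$ on the cube.

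**Removing the error.** Let $w$ be a step function, extended by zero. A shift by $h$ along an axis changes $w$ by at most $4k|h|\,\|w\|_2^2$ in squared $L^2$ norm. Averaging over $h\in[0,1/K]$ and applying Parseval's identity gives

$$\|(I-P_K)w\|_2\le C(k/K)^{1/2}\|w\|_2.\tag{6}$$

Define $\alpha$ by $K^\alpha=K^{\delta+m/2}\eta^{-1}$. In both cases $\alpha=\beta+\gamma+O(\delta)$.

Let $K_1$ be the least level above $C_1k$, with $C_1$ chosen below. Apply Eq. (5) to $g$ at level $K_1$, and call the result $e^*$. The step function $w_{K_1}=\bar\varphi\bar q_a-\overline{Te^*}$ satisfies $\|w_{K_1}\|_2\lesssim k^{-\gamma}$.

At each level $K>K_1$, apply Lemma B.1 to $P_Kw_{K/2}$, which depends only on lower levels. Call the result $e^K$, and set $w_K=w_{K/2}-\overline{Te^K}$. Averaging over strata is a contraction in $L^2$, so Eq. (6) gives
$$[\,\|w_K\|_2\,]\le C\big((k/K)^{1/2}+K^{-\delta}\big)\,[\,\|w_{K/2}\|_2\,].$$
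Choose $C_1$, independently of $k$, so that the factor on the right is at most $2^{-\alpha-1}$.

Lemma B.1 also gives $\|e^K\|_\infty\lesssim K^\alpha[\,\|w_{K/2}\|_2\,]$ and $\|Te^K\|_2\lesssim[\,\|w_{K/2}\|_2\,]$. Both bounds decrease geometrically. Hence $e=e^*+\sum_{K>K_1}e^K$ converges uniformly almost surely, with
$$\|e\|_\infty\lesssim k^{\beta+O(\delta)},\qquad\|T_ae-\varphi q_a\|_2\lesssim k^{-\gamma}+k^{-1}.$$
Since $w_K\to0$ almost surely, $\overline{T_ae}=\bar\varphi\bar q_a$. Eq. (3) and Lemma A.1 complete the proof. ∎

*Proof of Theorem 1.* Almost every $f$ satisfies Proposition C.1 for all groups and all monomials. If $v$ is outcome-sensitive, density of the polynomials gives a monomial $\varphi$, up to sign, with $\operatorname{Cov}(\varphi(S),v)>0$.

Take functions $e_a$ from part 1 for every group, or from part 2 for every group. Set
$$d_a=b+\theta(e_a-c),\qquad c=\sum_a\int T_ae_a\,dy.$$
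We can keep $d_a\in[0,1]$ with $k^{-\beta-O(\delta)}\le\theta\le k^{-\beta}$ for large $k$. Then $\mathbb E D=b$. Since $T_ae_a\to\varphi q_a$ in $L^2$, Eq. (2) gives
$$\operatorname{Cov}(D,v)=\theta\big(\operatorname{Cov}(\varphi(S),v)+o(1)\big).$$

With part 1, $h_a=b+\theta(\bar\varphi-c)$ for every $a$. Hence $\Delta_k(d)=0$, and $V_{\rm bin}(k)\ge k^{-\beta-O(\delta)}$ for large $k$.

With part 2, $\Delta_\infty(d)\le Ck^{-\beta-\gamma+\delta}$. Choosing the least $k$ that makes this at most $\varepsilon$ gives $V_{\rm tol}(\varepsilon)\ge\varepsilon^{\beta/(\beta+\gamma)+O(\delta)}$ for small $\varepsilon$. Substituting the two values of $(\beta,\gamma)$ gives the theorem. ∎

## Appendix D. Proof of Theorem 2

By Theorem 1, only the upper bounds remain.

### D.1 The Square-Root Bound

Let $\kappa=1/(5s+5)$. Call $(J,k)$ *matched* if $J$ is a power of two and either $k=\infty$ or $J/\kappa\le k<2J/\kappa$.

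**Proposition D.1.** *For almost every $f$ there is $C$ such that, for all matched pairs, all policies and all $v$,*
$$|\operatorname{Cov}(D,v)|\le C\|v\|_{\rm Lip}\,J^{3\delta}\big(J^{-m/2}+J^s\Delta_k(d)\big).$$

*Proof.* We add random signs to one group and construct a functional that detects them.

**The perturbation.** Fix groups $a\ne a'$. Let $\chi$ be smooth and supported in $(0,5\kappa)^m$, with $\chi=1$ on $[\kappa,4\kappa]^m$ and $\int\chi=0$. For each power of two $J$, put
$$\xi_J(y)=J^{-s-\delta}\sum_{j\in\{0,\dots,J-1\}^m}\zeta_{J,j}\,\chi(Jy-j),$$
with independent uniform signs $\zeta_{J,j}$. Add $\sum_J\xi_J$ to group $a$, as a function constant in $z$. Since $\|\xi_J\|_{\mathbf B}\le CJ^{-\delta}$, the series converges with a nonrandom bound. We may assume $f^\circ_{a'}>0$, since otherwise $f\notin\mathbf Q$.

**The detector.** Fix a matched pair. Choose $\tau\in[4\kappa/J,5\kappa/J]$, a multiple of $1/k$ if $k$ is finite. Let $I_j=(j+[2\kappa,3\kappa]^m)/J$, let $\mathbf e_1$ be the first coordinate vector, and put
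$$L_jg=\operatorname*{avg}_{y\in I_j}\sum_{i=0}^s(-1)^i\binom si\,g(y+i\tau\mathbf e_1).$$
These functionals have three properties.

(a) $L_j(g\,\bar\xi_J)=J^{-s-\delta}\zeta_{J,j}\operatorname{avg}_{I_j}g$ for bounded $g$. Indeed, for $y\in I_j$, the stratum of $y$ lies where the $j$th bump equals one. The strata of the $s$ shifted points lie in $(j+[0,1]^m)/J$ but outside that bump.

(b) $|L_j(\bar g_1\bar g_2/\bar g_3)|\le CJ^{-s}$ if $g_1,g_2,g_3$ are bounded in $C^s$ and $g_3$ is bounded away from zero. Stratum averages are values of moving averages, which obey the same bounds. The shifts preserve the grid, so $L_j$ averages $s$th differences of a function bounded in $C^s$.

(c) $J^{-m}\sum_j|L_jg|\le C\|g\|_1$. The cubes $I_j$ are disjoint and have volume $(\kappa/J)^m$.

For Lipschitz $w$, define
$$\Lambda_wg=J^{-m}\sum_jw(j/J)\,\zeta_{J,j}\,L_jg.$$
Suppose $g$ has the form in (b) and is independent of the signs at scale $J$. We claim that

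$$\sup_{\|w\|_{\rm Lip}\le1}|\Lambda_wg|\lesssim J^{-s-m/2}\log(2J).\tag{7}$$

We use the dyadic argument familiar from empirical measures and matching (Dudley, 1969; Ajtai et al., 1984). Telescoping $w$ along the corners of nested dyadic cubes bounds the supremum by
$$C\sum_{l=0}^{\log_2J}2^{-l}\sum_{O}\Big|J^{-m}\sum_{j/J\in O}\zeta_{J,j}L_jg\Big|,$$
where $O$ ranges over the $2^{lm}$ half-open dyadic cubes of side $2^{-l}$. By Khintchine's inequality and (b), each absolute value is $\lesssim J^{-s-m/2}2^{-lm/2}$. Since $m\le2$, summing proves Eq. (7).

**Applying the detector.** Let a superscript minus denote quantities computed with $\xi_J$ removed from $f$. Then $q_a=q_a^-+\xi_J$ and $T_ad_a=T_a^-d_a+\pi_a\xi_J$. Rearranging $h_a\bar q_a=\overline{T_ad_a}$ gives

$$(h_{a'}-\pi_a)\,\bar\xi_J=\int d_a(z)\,\bar f_a^-(z,\cdot)\,dz-\int d_{a'}(z)\,\frac{\bar f_{a'}(z,\cdot)\,\bar q_a^-}{\bar q_{a'}}\,dz-(h_a-h_{a'})\,\bar q_a.\tag{8}$$

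For each $z$, Eq. (7) applies to the functions multiplying $d_a(z)$ and $d_{a'}(z)$. By Minkowski's inequality, the same bound holds after integrating the suprema over $z$. Now apply Eq. (3), indexing matched pairs by $k$ when $k$ is finite and by $J$ otherwise. Almost surely, both integrated suprema are at most $CJ^{-s-m/2+2\delta}$ for all matched pairs. This event does not involve the policy.

Apply $\Lambda_w$ to Eq. (8), and use (a), (c) and $0\le d\le1$. This gives
$$\Big|J^{-m}\sum_jw(j/J)\operatorname*{avg}_{I_j}(h_{a'}-\pi_a)\Big|\le C\|w\|_{\rm Lip}\,J^{3\delta}\big(J^{-m/2}+J^s\Delta_k(d)\big).$$
The normalized sum on the left differs from $\int w\,(H_{a'}-\pi_a)$ by $O(\|w\|_{\rm Lip}/J)$, and $1/J\le J^{-m/2}$.

For any group $a''$ we have $\|H_{a''}-H_{a'}\|_1\le C\Delta_k(d)+C/k$. The same bound therefore holds for $\int w\,(H_{a''}-\pi_a)$. Take $w=v_{a''}q_{a''}$ and sum over $a''$. Eq. (2) and Lemma A.1 give the proposition. ∎

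For finite $k$ we have $J\asymp k$, so $V_{\rm bin}(k)\le Ck^{-m/2+3\delta}$. For $k=\infty$, choosing $J\asymp\varepsilon^{-2/(2s+m)}$ gives $V_{\rm tol}(\varepsilon)\le C\varepsilon^{m/(2s+m)-O(\delta)}$. These are the upper bounds of part 1, and they hold for all $r$, $s$ and $p$.

### D.2 The Bound for Smoother Covariates

**Proposition D.2.** *Suppose $s/m<r/p$, and fix a group $a$. For almost every $f$ there is $C$ such that every policy satisfies*

1. $\|H_a-\pi_a\|_1\le Ck^{-mr/p+O(\delta)}$ *for every finite $k$ with $\Delta_k(d)=0$;*
2. $\|H_a-\pi_a\|_1\le CK^{3\delta}\big(K^{-r}+K^{p/2}\Delta_\infty(d)\big)$ *for every level $K$.*

*Proof.* Let $y$ be the site variable and $z$ the wave variable, with $\mathbb R^2$-valued waves $G_i=(G_{i,1},G_{i,2})$. For small $\delta$ we have $\ell^s\ge K^{-r}$, so $\eta=K^{-r-\delta}$.

**The perturbation.** Build two independent systems of sites, one in each of the halves $y_1<1/2$ and $y_1>1/2$. Inside each site, place three disjoint closed cubes $I_1,I_2,I_3$ of side $\ell/8$. For $n=1,2$, let $\chi_{i,n}$ be a rescaled bump supported in the site, equal to one on $I_n$ and zero on the other two cubes.

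Fix $a'\ne a$. Add
$$\sum\eta\,\chi_{i,n}(y)\Big(G_{i,n}(z)-\int_{[0,1]^p}G_{i,n}\Big)$$
to group $a$ with $n=1$, and to group $a'$ with $n=2$. The sum runs over all sites and levels. The marginals $q_a$ and $q_{a'}$ are unchanged, and we may assume they are positive.

**The test functions.** Fix $k\le\infty$, and consider the levels with $\ell\ge32/k$. Let $I_n^k$ be the union of the strata contained in $I_n$, or $I_n$ itself if $k=\infty$. Its volume is at least $(\ell/16)^m$.

Let $e_i$ be constant on each $I_n^k$ and zero elsewhere, with the three constants determined by
$$\int_{I_1^k}\frac{e_i}{\bar q_a}=1,\qquad\int_{I_2^k}\frac{e_i}{\bar q_{a'}}=-1,\qquad\int e_i=0.$$
Then $\|e_i\|_\infty\le C\ell^{-m}$. Let $M_i$ be the extension of
$$\Big(\int\frac{e_i(y)f^\circ_a(\cdot,y)}{\bar q_a(y)}\,dy,\ \ -\int\frac{e_i(y)f^\circ_{a'}(\cdot,y)}{\bar q_{a'}(y)}\,dy\Big).$$
It is bounded in $C^r$, so Case I holds, with constants independent of $k$.

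Put $d^c=(d_a-\pi_a,\ d_{a'}-\pi_{a'})$, extended by zero to the torus. Since $e_i/\bar q_a$ is a step function and $\int e_i=0$,
$$\int e_ih_a=\int\frac{e_i}{\bar q_a}\,T_a(d_a-\pi_a),$$
and likewise for $a'$. Each component of $d^c$ is orthogonal to constants. Therefore every combination $e$ of test functions satisfies

$$\int e\,(h_a-h_{a'})=\langle d^c,Te\rangle.\tag{9}$$

**Approximating the admission curve.** Let $g_y$ be the extension of $(f_a(\cdot,y)/q_a(y),\,0)$. Then $\langle d^c,g_y\rangle=H_a(y)-\pi_a$ and $\|g_y\|_{H^r}\lesssim1$.

The function $g_y$ depends only on the Gaussians in the half containing $y$. We may therefore condition on those Gaussians and apply Lemma B.2 to $g_y$, using the sites of the *other* half. Call the result $e^y$. By Eq. (9),
$$|H_a(y)-\pi_a|\le\sqrt2\,\|Te^y-g_y\|_2+C\|e^y\|_\infty\,\Delta_k(d).$$
The functions $e^y$ do not depend on the policy, and they are measurable in $y$ by linearity. Minkowski's inequality gives
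$$\int\|Te^y-g_y\|_2\,dy\lesssim K^{-r},\qquad\int\|e^y\|_\infty\,dy\lesssim K^{p/2+2\delta}.$$

For large finite $k$, use the largest level with $\ell\ge32/k$, which satisfies $K\asymp k^{m/(p+6\delta)}$. The finitely many remaining $k$ are absorbed in $C$. For $k=\infty$, use every level. Eq. (3) and Lemma A.1 give both claims. ∎

Apply Proposition D.2 to every group. Since $h_a$ is a weighted average of $H_a$ with weights bounded above and below, $\|h_a-\pi_a\|_1\le C\|H_a-\pi_a\|_1$. Hence
$$|\pi_a-\pi_{a'}|\le C\Big(\max_{a''}\|H_{a''}-\pi_{a''}\|_1+\Delta_k(d)\Big).$$
By Eq. (2), the gain obeys the same bound, with $C$ now depending on $v$.

Part 1 of the proposition then yields $V_{\rm bin}(k)\le CN^{-r/p+O(\delta)}$. Part 2, with $K\asymp\varepsilon^{-2/(2r+p)}$, yields $V_{\rm tol}(\varepsilon)\le C\varepsilon^{2r/(2r+p)-O(\delta)}$. This completes the proof of Theorem 2. ∎

## Appendix E. Proof of Proposition 1

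If $b\ge\Pr(A\ne a)$, the policy $\mathbb 1_{A\ne a}$ is feasible. It satisfies predictive parity because $A$ is constant given $D=0$.

Suppose instead that $b<\Pr(A\ne a)$ for every $a$. Under a feasible policy, some group $a$ has rejected mass at least $(1-b)/|\mathcal A|$. The other groups together have rejected mass at least $\Pr(A\ne a)-b$. So there is $c>0$, independent of the policy, such that two groups each have rejected mass at least $c$.

Fix $a\ne a'$ and a rational $c>0$. Let $E$ be the set of densities for which, at infinitely many resolutions, some policy satisfies predictive parity and rejects mass at least $c$ from both $a$ and $a'$. It suffices to show that each such $E$ is shy. The condition at each resolution is closed by Appendix A.3, so $E$ is Borel.

Use the perturbation of Appendix D.1, and suppose $f\in E$. For a policy as above, put $n_a=(1-d_a)/\Pr(A=a,D=0)$, and define $n_{a'}$ likewise. Both functions are bounded by $1/c$. Since $\int T_an_a=1$, we also have $\int n_a\ge1/\|f\|_\infty$.

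Predictive parity gives $\overline{T_an_a}=\overline{T_{a'}n_{a'}}$. For the $J$ matched to $k$, this reads
$$\Big(\int n_a\Big)\,\bar\xi_J=\int n_{a'}(z)\,\bar f_{a'}(z,\cdot)\,dz-\int n_a(z)\,\bar f_a^-(z,\cdot)\,dz.$$
Apply $\Lambda_w$ with $w\equiv1$. By property (a) and Eqs. (7) and (3), outside a null set of perturbations we obtain
$$\frac{J^{-s-\delta}}{\|f\|_\infty}\le\frac Cc\,J^{-s-1/2+2\delta}.$$
Since $3\delta<1/2$, this fails for all large $J$. Thus $\Pr(f\in E)=0$, and Lemma A.1 shows that $E$ is shy. ∎
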